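# Can every submodel of a transformation model be correct?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal feature selection with transformation models (TRAMs; Kook et al., 2025) fits the same type of regression model to every subset of the covariates. In linear regression, all of these fits are correctly specified when the data are jointly normal. We ask which distribution plays this role for the Cox model or the proportional odds model, and show that none does. With a continuous response and three relevant covariates, at least one submodel with a linear predictor is misspecified, whatever the covariate distribution and the baseline transformations. Under a positive covariate density and a mild tail condition, the same holds for every non-normal log-concave error distribution. For independent covariates, the largest possible fraction of correct Cox or proportional odds submodels is of order $d^{-1/2}$. We also characterize when a single omission preserves the model. The mixing distributions must form a normal location family (probit), a family of convolution powers (Cox), or a family of Boolean convolution powers (proportional odds). For these three models and continuous responses, this settles a problem on unmeasured parents left open by Kook et al.

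## 1 Introduction

### 1.1 Motivation

Invariant causal prediction (ICP; Peters et al., 2016) searches through the subsets $S\subseteq[d]=\{1,\dots,d\}$ of covariates and intersects those for which the regression of a response $Y$ on $X^S$ is stable across environments. The TRAMICP method of Kook et al. (2025) carries out this search with models of the form
$$
\mathbb P(Y\le y\mid X^S)=F_Z\big(h_S(y)-\beta_S^\top X^S\big).
$$
The baseline transformation $h_S$ and the coefficients $\beta_S$ are refitted for each $S$, while the error distribution $F_Z$ stays fixed. The standard normal CDF $\Phi$, the minimum extreme value CDF $F_{\rm minEV}(z)=1-\exp(-e^z)$ and the logistic CDF $F_{\rm SL}(z)=1/(1+e^{-z})$ give the probit (Box–Cox-type), Cox and proportional odds models.

Kook et al. call a set invariant only if its TRAM is correctly specified. It therefore matters which of the $2^d$ models can be correct at the same time. Omitting a covariate usually destroys a TRAM, but there are exceptions even in very simple designs.

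**Example 1** (Two nested proportional odds models). Let $X^1,X^2$ be binary, with
$$
\mathbb P(X^2=1\mid X^1)=\tfrac16+\tfrac23X^1,\qquad \mathbb P(Y\le y\mid X^1,X^2)=\frac{y}{y+2^{X^1}3^{X^2}},\quad y>0 .
$$
Summing over $X^2$ gives
$$
\frac{\mathbb P(Y\le y\mid X^1)}{\mathbb P(Y> y\mid X^1)}=4^{-X^1}\,\frac{y(3y+8)}{4y+9}.
$$
Thus the proportional odds model is exactly correct for both $\{1,2\}$ and $\{1\}$.

The example uses dependence between the covariates and a non-linear change of the baseline transformation. With this much freedom, one might expect that a suitable joint distribution makes all $2^d$ fits correct. It would be the counterpart of the multivariate normal distribution for the given model. We ask whether it exists.

### 1.2 Related work

It is well known that Cox models with different covariate sets typically contradict each other (Gail et al., 1984; Ford et al., 1995). The known exceptions concern one pair of nested models. An omitted effect that is independent of the retained covariates preserves the Cox model if it acts as a positive stable frailty (Hougaard, 1986), and the logistic link if it has a bridge distribution (Wang and Louis, 2003). Aalen and Hjort (2002) obtain proportional hazards from covariate-dependent frailties built from Lévy processes. Barbanti and Hothorn (2024) and Dandl and Hothorn (2025) keep a marginal TRAM by using a Gaussian copula for the joint model.

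In causal feature selection, Bodik and Chavez-Demoulin (2025) study which subsets of the parents remain compatible with a structural restriction, chiefly additive noise. Borriero et al. (2026) treat invariance with latent parents and develop tests for Gaussian responses. Kook et al. (2025) construct a distribution in which the models for two different single covariates are both correct. In their Section 3.2, they leave open when a TRAM survives the omission of unmeasured parents.

We are not aware of earlier work on the simultaneous validity of all submodels. Our proofs draw on classical characterizations of the normal distribution (Kagan et al., 1973), Boolean convolution (Speicher and Woroudi, 1997), interlacing arguments familiar from rank-one perturbations (Donoghue, 1965), and the Littlewood–Offord inequality of Erdős (1945).

### 1.3 Summary

Section 2 treats one pair of nested sets (Theorem 3). The three standard models differ sharply here. The probit model admits only normal mixing distributions, whereas the proportional odds model admits every mixing distribution, provided that it varies with the retained covariates in a prescribed way.

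Section 3 contains the main result (Theorem 4). For three relevant covariates, the seven non-empty Cox or proportional odds submodels cannot all be correct. There is no exceptional set of distributions, and no assumption on densities, supports or moments. Theorem 5 extends the result to other error distributions, and Theorem 7 counts the correct submodels under independence. Section 3.3 draws the consequences for TRAMICP. The proofs are collected in Appendix A.

## 2 Omitting covariates from transformation models

### 2.1 Well-specified sets

As in Kook et al. (2025), $F_Z$ is a strictly increasing, three times differentiable CDF with log-concave density $f_Z$, and $Z\sim F_Z$. The covariates $X=(X^1,\dots,X^d)$ are real-valued. The response is continuous: it takes values in an open interval $\mathcal Y$, and a baseline transformation is an increasing homeomorphism $\mathcal Y\to\mathbb R$.

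**Definition 2** (Well-specified sets). A set $S\subseteq[d]$ is *well specified* if there are a baseline transformation $h_S$ and a measurable function $U_S$ of $X^S$, called the *shift*, such that
$$
\mathbb P(Y\le y\mid X^S)=F_Z\big(h_S(y)-U_S\big)\quad\text{for all }y\in\mathcal Y .
$$
It is *linearly well specified* if $U_S$ can be taken to be affine in $X^S$.

Equivalently, $Z_S:=h_S(Y)-U_S$ has CDF $F_Z$ and is independent of $X^S$. The two notions correspond to the shift TRAMs and linear shift TRAMs of Kook et al.

### 2.2 A single omission

For a probability measure $\mu$ on $(0,\infty)$ and $s>0$, put
$$
\Psi_\mu(s)=-\log\int e^{-sw}\mu(dw),\qquad G_\mu(s)=\int\frac{s}{s+w}\,\mu(dw),\qquad \psi_\mu=\frac{G_\mu}{1-G_\mu}.
$$
For $\tau>0$, the convolution power $\mu^{*\tau}$ is the law whose transform $\Psi$ equals $\tau\Psi_\mu$, if such a law exists. The Boolean convolution power $\mu^{\uplus\tau}$ is the law whose transform $\psi$ equals $\psi_\mu/\tau$.

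**Theorem 3** (Closure under one omission). *Let $S\subseteq T\subseteq[d]$. Suppose that $T$ is well specified and that $Y$ is not independent of $X^S$.*

*(a) If $F_Z=\Phi$, then $S$ is well specified if and only if $U_T\mid X^S\sim N(m(X^S),\sigma^2)$ for a function $m$ and a constant $\sigma\ge0$.*

*(b) If $F_Z=F_{\rm minEV}$, then $S$ is well specified if and only if $e^{-U_T}\mid X^S\sim\mu^{*\tau(X^S)}$ for a law $\mu$ on $(0,\infty)$ and a positive function $\tau$. If $\operatorname{ess\,inf}\tau(X^S)=0$, then $\mu$ is infinitely divisible.*

*(c) If $F_Z=F_{\rm SL}$, then $S$ is well specified if and only if $e^{U_T}\mid X^S\sim\mu^{\uplus\tau(X^S)}$ for a law $\mu$ on $(0,\infty)$ and a positive function $\tau$. The law $\mu^{\uplus\tau}$ exists on $(0,\infty)$ for every $\mu$ and every $\tau>0$.*

See Appendix A1.1 for the proof. Part (b) is elementary and is essentially the construction of Aalen and Hjort (2002) read in both directions. Part (a) holds even when $X^S$ is a single binary variable. By part (c), we may prescribe the distribution of the omitted effect arbitrarily at one value of $X^S$ and still obtain an exact proportional odds model. Example 1 is a two-point case.

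## 3 Omitting covariates in all possible ways

### 3.1 Impossibility results

Irrelevant covariates can always be omitted, so we exclude them.

**Assumption 1** (Relevance). For all $j\in[d]$ and $S\subseteq[d]\setminus\{j\}$, the response $Y$ is not conditionally independent of $X^j$ given $X^S$.

In a faithful structural causal model, this holds whenever each covariate is a parent or a child of $Y$.

**Theorem 4** (No counterpart of the normal distribution). *Let $d\ge3$ and let Assumption 1 hold.*

*(i) If $F_Z=\Phi$, then all subsets of $[d]$ are linearly well specified if and only if $(h(Y),X)$ has a non-singular normal distribution for some baseline transformation $h$.*

*(ii) If $F_Z\in\{F_{\rm minEV},F_{\rm SL}\}$, then at least one non-empty subset of $\{1,2,3\}$ is not linearly well specified.*

Appendix A1.2 contains the proof. Its starting point is that the shifts of $\{1\}$, $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$ are four affine functions of three variables, so that
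$$
U_{\{1,2,3\}}=\gamma\,U_{\{1\}}+\lambda_1U_{\{1,2\}}+\lambda_2U_{\{1,3\}}+c. \tag{1}
$$
Considering individuals who fail early although $X^1$ puts them at very low risk forces $\gamma=0$. If $\gamma=0$, however, the baseline transformations and the errors $Z_S$ inherit the relation (1), and this contradicts a covariance inequality. Both arguments need the support of $X^1$ to be rich enough. We show that the seven models force this for at least one covariate.

With a positive covariate density, four models suffice and the error distribution can be nearly arbitrary.

**Theorem 5** (General error distributions). *Let $d=3$, let Assumption 1 hold, and let $X$ have a positive Lebesgue density on $\mathbb R^3$. Suppose that $\ell=\log f_Z$ satisfies one of the following conditions:*

*(T1) $\ell'$ is bounded on a half-line;*

*(T2) for every $\varepsilon>0$ there is $C_\varepsilon$ with $|\ell''|\le\varepsilon|\ell'|+C_\varepsilon$.*

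*If $\{1\}$, $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$ are linearly well specified, then $Z$ is normal.*

The proof is in Appendix A1.3. Condition (T1) holds whenever $\mathbb Ee^{\theta Z}=\infty$ for some $\theta\in\mathbb R$. It covers both extreme value distributions and the log-gamma and generalized logistic families. Condition (T2) covers light tails such as $f_Z(z)\propto\exp(-z^{2k})$, $k\in\mathbb N$.

**Example 6** (Limits of Theorem 4). Part (ii) fails with two covariates, with non-linear shifts, and with a binary response.

*Two covariates.* For $d=2$, the construction in Theorem 7(ii) below makes all four subsets linearly well specified.

*Non-linear shifts.* Let $X$ be negative multinomial with size $r>0$ and probabilities $p_j>0$, $\sum_jp_j<1$. Given $X$, let $Y$ be exponential with rate $r+\sum_jX^j$. Put $N_S=r+\sum_{j\in S}X^j$ and $q=\sum_{j\notin S}p_j$. Given $X^S$, the sum of the omitted counts has generating function $s\mapsto\{(1-q)/(1-qs)\}^{N_S}$. Hence
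$$
\mathbb P(Y>y\mid X^S)=\Big(\frac{1-q}{e^y-q}\Big)^{N_S}.
$$
Every subset therefore has proportional hazards, with shift $-\log N_S$.

*Binary response.* If $X$ given $Y\in\{0,1\}$ is normal with a common covariance matrix, then, as is classical, every subset satisfies a linear logistic regression.

### 3.2 Counting well-specified sets

For independent covariates, most submodels are misspecified. This holds without a tail condition, and even if the submodels may use arbitrary shifts. We call a random variable *non-lattice* if it is not concentrated on an arithmetic progression.

**Theorem 7** (Independent covariates). *Let $d\ge2$ and $h(Y)=\sum_{j=1}^dg_j(X^j)+Z$ for a baseline transformation $h$, where $X^1,\dots,X^d,Z$ are independent and each $g_j(X^j)$ is non-lattice.*

*(i) If $Z$ is not normal, at most $2+2^{d+2}/\sqrt{\pi d}$ subsets are well specified.*

*(ii) If $F_Z\in\{F_{\rm minEV},F_{\rm SL}\}$, there is such a model in which at least $\binom d{\lfloor d/2\rfloor}$ non-empty proper subsets are linearly well specified.*

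We prove this in Appendix A1.4. The ratio of the two bounds tends to $2\sqrt2$.

### 3.3 Practical aspects

Consider Setting 1 of Kook et al. (2025) with a continuous response. It is an acyclic structural causal model with independent noise variables in which $h_{S_*}(Y)=U_{S_*}+Z$. Here $S_*$ is the set of parents of $Y$, and the environment $E$ is a non-descendant of $Y$. A set $S$ is *invariant* for the class of shift TRAMs if it is well specified and $Y$ is independent of $E$ given $X^S$.

**Unmeasured parents.** If some parents are hidden, the guarantee of TRAMICP requires an invariant set of observed ancestors. Theorem 3 says exactly when a given set qualifies.

**Corollary 8.** *Let $F_Z\in\{\Phi,F_{\rm minEV},F_{\rm SL}\}$, and let $S$ be a set of non-descendants of $Y$ such that $Y$ is not independent of $X^S$. Then $S$ is invariant if and only if the conditional law of $U_{S_*}$ given $(X^S,E)$ has the form stated in the corresponding part of Theorem 3, with $m$ or $\tau$ depending on $X^S$ only.*

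**Misspecified fits in the subset search.** When all parents are observed, the coverage of TRAMICP needs only the model for $S_*$ to be correct, so our results leave it intact. Its power depends on the other fits, and a fixed fraction of these must be misspecified.

**Corollary 9.** *Let $F_Z\in\{F_{\rm minEV},F_{\rm SL}\}$. Suppose that the distribution is faithful to the graph and that at least three covariates are adjacent to $Y$. Then at least $2^{d-3}$ subsets are not linearly well specified.*

Both corollaries are proved in Appendix A1.5.

## 4 Discussion

The failure of TRAMs to be closed under marginalization is usually shown for particular covariate distributions. For Cox and proportional odds models with linear predictors, no choice of covariate distribution avoids it once three covariates matter. A theory of subset search that assumes all of these fits to be correct is therefore vacuous.

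Three questions remain. Theorem 5 does not cover error densities such as $f_Z(z)\propto\exp(-\cosh z)$. We have not treated ordinal responses with three or more levels. Finally, we do not know whether the fraction of linearly well-specified sets must tend to zero for dependent covariates satisfying Assumption 1.

## Appendix A: Proofs and auxiliary results

Appendix A1 proves the results of the main text, using the lemmas in Appendix A2. We write $F=F_Z$ and $f=f_Z$. Since $f$ is log-concave, it decays at least exponentially. Its characteristic function $\hat f$ is therefore analytic near the real line and has isolated zeros. Let $\kappa_k$ denote the cumulants of $Z$. We use two classical theorems (Kagan et al., 1973).

- *Marcinkiewicz.* If only finitely many $\kappa_k$ are non-zero, then $Z$ is normal.
- *Darmois–Skitovich.* If two linear forms in independent variables are independent, then every variable with a non-zero coefficient in both is normal.

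When the sets $S_0=\{1\}$, $S_1=\{1,2\}$, $S_2=\{1,3\}$, $S_3=\{1,2,3\}$ are linearly well specified, we write $h_i,U_i,Z_i$ for $h_{S_i},U_{S_i},Z_{S_i}$. Under Assumption 1, each covariate has a non-zero coefficient in each linear shift that includes it. Thus (1) holds and reads
$$
U_3=\gamma U_0+\lambda_1U_1+\lambda_2U_2+c,\qquad\lambda_1\lambda_2\ne0. \tag{2}
$$

### A1 Proofs

#### A1.1 Proof of Theorem 3

(a) If $U_T$ has the stated conditional law, then
$$
\mathbb P(Y\le y\mid X^S)=\Phi\Big(\frac{h_T(y)-m(X^S)}{\sqrt{1+\sigma^2}}\Big).
$$

Conversely, let $S$ be well specified and use the notation of Lemma 10. Since $U_S$ is not constant, $D$ contains two points. After adding a constant to $h_S$ and $U_S$, these are $0$ and some $v\neq0$. Let $g_0,g_v$ be the densities of $N(0,1)*K_0$ and $N(0,1)*K_v$. They extend to entire functions bounded in modulus by $\exp\{(\operatorname{Im}z)^2/2\}$, and so have order at most two.

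By (5), $\phi$ is real analytic with $\phi'>0$, and on $\mathbb R$,
$$
R:=\frac{g_v}{g_0}=e^{v\phi-v^2/2},\qquad\frac{g_0'}{g_0}=\frac{\phi''}{\phi'}-\phi\phi' .
$$
The first identity extends $\phi'$ to the meromorphic function $M=R'/(vR)$ on $\mathbb C$. The second then extends $\phi$ to the meromorphic function $(M'/M-g_0'/g_0)/M$. Hence $M$ is the derivative of a meromorphic function, and all its residues vanish. It follows that $R$ has no zeros or poles, that is, $g_0$ and $g_v$ have the same zeros with the same multiplicities.

By Hadamard's factorization theorem, $R$ is the exponential of a polynomial of degree at most two. Since $\phi$ is increasing, $\phi(t)=at+b$ with $a>0$. Taking characteristic functions in (5) gives $a\le1$ and $K_w=N\big((w-b)/a,\ a^{-2}-1\big)$ for all $w\in D$.

(b) Let $\mu_x$ be the law of $e^{-U_T}$ given $X^S=x$. Then
$$
-\log\mathbb P(Y>y\mid X^S=x)=\Psi_{\mu_x}\big(e^{h_T(y)}\big),
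$$
and $\Psi_{\mu_x}$ is an increasing homeomorphism of $(0,\infty)$. So $S$ is well specified exactly when almost all $\Psi_{\mu_x}$ are proportional. The set of $\tau>0$ for which $\mu^{*\tau}$ exists is closed in $(0,\infty)$ and closed under addition. If it has arbitrarily small elements, it equals $(0,\infty)$.

(c) Let $\mu_x$ now be the law of $e^{U_T}$ given $X^S=x$. The conditional odds of $\{Y\le y\}$ are $\psi_{\mu_x}(e^{h_T(y)})$, and the equivalence follows as in (b).

For existence, put $G=G_\mu/\{G_\mu+\tau(1-G_\mu)\}$. The function $G_\mu$ is analytic on $\mathbb C\setminus(-\infty,0]$, maps the upper half-plane into itself, and increases from $0$ to $1$ on $(0,\infty)$. The function $G$ has the same properties, because it arises from $G_\mu$ by a real Möbius map with positive determinant that preserves $[0,1]$.

A function that is analytic on this domain, non-negative on $(0,\infty)$ and preserves the upper half-plane has the form $a+bs+\int s(s+w)^{-1}\nu(dw)$, with $a,b\ge0$ and a measure $\nu$ on $(0,\infty)$ (Schilling et al., 2012, Theorem 6.2). The limits of $G$ give $a=b=0$ and $\nu((0,\infty))=1$. Finally, $\psi_\nu=\psi_\mu/\tau$. ∎

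#### A1.2 Proof of Theorem 4

**The probit model.** Sufficiency is standard. For necessity, apply the proof of Theorem 3(a) to $[d]\setminus\{j\}\subset[d]$. It shows that $\epsilon_j=X^j-\mathbb E[X^j\mid X^{[d]\setminus\{j\}}]$ is an affine function of $X$, is independent of $X^{[d]\setminus\{j\}}$, and has law $N(0,s_j^2)$. Assumption 1 gives $s_j>0$. With $\chi(\theta)=\mathbb Ee^{i\theta^\top X}$, we obtain
$$
\mathbb E\big[\epsilon_je^{i\theta^\top X}\big]=is_j^2\theta_j\chi(\theta).
$$
If $\sum_jc_j\epsilon_j$ is constant, it is zero, so $\sum_jc_js_j^2\theta_j=0$ near $\theta=0$ and all $c_j$ vanish. We can therefore solve for $X=B\epsilon+m$. Then $\nabla\chi(\theta)=\{im-B\operatorname{diag}(s_j^2)\theta\}\chi(\theta)$, and integration along rays shows that $X$ is normal. It is non-singular because all $s_j>0$. The claim follows from $h_{[d]}(Y)=U_{[d]}+Z_{[d]}$.

For part (ii), suppose that all non-empty subsets of $\{1,2,3\}$ are linearly well specified.

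**The proportional odds model.** By Lemma 13, we may label the covariates so that the support of $X^1$ is unbounded and has a finite accumulation point. The logistic law is symmetric, so after replacing $Y$ by $-Y$ if necessary, $U_0$ is unbounded above. Lemma 11 gives $\gamma=0$ and Lemma 12 gives $\gamma\ne0$, a contradiction.

**The Cox model.** The same two lemmas give a contradiction once we know that some covariate has support $\mathbb R$. We show this in three steps.

Put $V_S=e^{-U_S}$. For non-empty $S\subsetneq T\subseteq\{1,2,3\}$, identity (5) becomes
$$
\mathbb E\big[e^{-sV_T}\mid X^S\big]=\exp\{-V_S\Psi_{S,T}(s)\},\qquad\Psi_{S,T}(s)=e^{\phi(\log s)}. \tag{3}
$$
Let $\delta_{S,T}=\lim_{s\to\infty}\Psi_{S,T}(s)/s\in[0,\infty)$. The left endpoint of the conditional support of $V_T$ is $\delta_{S,T}V_S$. The functions $\Psi_{S,T}$ compose along chains of sets, so in the index notation $\delta_{03}=\delta_{01}\delta_{13}=\delta_{02}\delta_{23}$.

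*Step 1: $\delta_{03}=0$ for every labelling of the covariates.* Suppose that $\delta_{03}>0$. For $i=1,2$, define the non-negative variables
$$
a_i=\log\frac{V_i}{\delta_{0i}V_0},\qquad b_i=\log\frac{V_3}{\delta_{i3}V_i}.
$$
Condition on $X^1$. By (2), there is a constant $c'$ with
$$
a_1+b_1=a_2+b_2=\lambda_1a_1+\lambda_2a_2+c' .
$$
The conditional laws in (3) are non-degenerate and depend continuously on $V_S$ (Lemma 10). Hence the support of $(a_i,b_i)$ contains $(0,0)$ and points $(a,0)$ and $(0,b)$ with $a,b>0$.

At $(a_1,b_1)=(0,0)$ all four variables vanish, so $c'=0$. The convex cone generated by the support of $(a_1,a_2)$ therefore equals both $\{a_1\ge0,b_1\ge0\}$ and $\{a_2\ge0,b_2\ge0\}$. Comparing boundary lines gives $\{b_1=0\}=\{a_2=0\}$ and $\{b_2=0\}=\{a_1=0\}$. Thus $\lambda_1=\lambda_2=1$ and $a_2=b_1$, that is,
$$
\frac{V_2}{V_0}=\frac{\delta_{02}}{\delta_{13}}\,\frac{V_3}{V_1}. \tag{4}
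$$

To obtain finite moments, fix $y_0\in\mathcal Y$ and pass to $\mathbb P^*=\mathbb P(\cdot\mid Y>y_0)$. Under $\mathbb P^*$, (3) holds with $\Psi^*_{S,T}(s)=\Psi_{S,T}(s+s_T)-\Psi_{S,T}(s_T)$, where $s_T=e^{h_T(y_0)}$. So the conditional mean and variance of $V_T$ given $X^S$ are finite positive multiples of $V_S$.

Take variances in (4) given $X^1$. The left side yields a positive multiple of $1/V_0$. Conditioning first on $(X^1,X^2)$, the right side yields a positive multiple of $\mathbb E^*[1/V_1\mid X^1]$. Therefore
$$
\mathbb E^*[V_0/V_1\mid X^1]=\int_0^\infty\exp\{-V_0\Psi^*_{01}(s/V_0)\}\,ds
$$
is a finite constant. But $\Psi_{01}^*$ is strictly concave and vanishes at $0$, so the integral is strictly decreasing in $V_0$. Since $V_0$ is not constant, this is a contradiction.

*Step 2: $\operatorname{ess\,inf}V_{\{k\}}=0$ for some $k$.* By Step 1, $\operatorname{ess\,inf}V_{\{1,2,3\}}=0$. Let $T$ be a minimal non-empty set with $\operatorname{ess\,inf}V_T=0$, and suppose that $|T|\ge2$. Then $V_T=C\prod_{k\in T}V_{\{k\}}^{c_k}$ with all $c_k\neq0$, and each $V_{\{k\}}$, $k\in T$, is bounded away from zero.

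If some $c_k>0$, then $V_T$ is bounded away from zero given $X^{T\setminus\{k\}}$. Hence $\delta:=\delta_{T\setminus\{k\},T}>0$ and $V_T\ge\delta V_{T\setminus\{k\}}$, which contradicts the minimality of $T$.

If all $c_k<0$, then $V_T$ is bounded above. By (3), so is each $V_{\{k\}}$, $k\in T$. Then $V_T$ is bounded away from zero, again a contradiction.

*Step 3: some covariate has support $\mathbb R$.* Label the covariates so that $\operatorname{ess\,inf}V_0=0$. Then also $\operatorname{ess\,inf}V_1=0$. By Theorem 3(b), the laws of $V_1$ given $X^1$ and of $V_3$ given $(X^1,X^2)$ are infinitely divisible.

Since $\delta_{01}\delta_{13}=0$, one of these two families has zero drift. Its members have no atom at zero, so their Lévy measures are infinite and their support is $[0,\infty)$ (Sato, 1999, Theorem 24.10). Hence $X^2$ or $X^3$ has support $\mathbb R$. ∎

#### A1.3 Proof of Theorem 5

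Each $U_i$ has support $\mathbb R$.

Suppose first that (T1) holds. After reflecting $Y$ and $Z$ if necessary, Lemma 11 gives $\gamma=0$. By (2) and Lemma 10, the law of $U_2$ given $(U_1,X^1)$ does not depend on $X^1$, and neither does the law of $U_1$ given $(U_2,X^1)$.

The density of $(U_1,U_2)$ given $X^1$ is positive. A positive bivariate density is determined by its two conditionals, because the ratio of two candidates is a function of each coordinate alone. Hence $(U_1,U_2)$ is independent of $X^1$. So are $U_3$ and $Y$, contrary to Assumption 1.

We may thus assume that (T2) holds and (T1) fails. We also centre $Z$. By Lemma 14, all $h_i\circ h_3^{-1}$ are affine. Therefore
$$
h_3(Y)=W_i+\sigma_iZ_i,\qquad i=0,\dots,3,
$$
where $\sigma_i>0$, $\sigma_3=1$, and $W_i$ is an increasing affine function of $U_i$.

Let $S_i\subsetneq S_j$. Given $X^{S_i}$, the variable $W_j-W_i$ has characteristic function $\hat f(\sigma_it)/\hat f(\sigma_jt)$. It is thus independent of $X^{S_i}$, with mean zero and cumulants $(\sigma_i^k-\sigma_j^k)\kappa_k$. It is non-degenerate by Lemma 10, so $\sigma_i>\sigma_j$.

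For $i=1,2$, put $a_i=W_i-W_0$ and $b_i=W_3-W_i$. Then $a_i$ is independent of $b_i$. By (2),
$$
a_1+b_1=a_2+b_2=\rho_1a_1+\rho_2a_2+c'(X^1),\qquad\rho_1\rho_2\ne0 .
$$
Taking expectations given $X^1$ shows that $c'=0$. Consequently,
$$
\rho_2a_2=(1-\rho_1)a_1+b_1,\qquad\rho_2b_2=(\rho_1+\rho_2-1)a_1+(\rho_2-1)b_1 .
$$
If $\rho_2\ne1$, the Darmois–Skitovich theorem shows that $b_1$ is normal, so $\kappa_k=0$ for $k\ge3$. The case $\rho_1\ne1$ is symmetric.

If $\rho_1=\rho_2=1$, then $a_2=b_1$, and so $(\sigma_0^k-\sigma_1^k-\sigma_2^k+1)\kappa_k=0$ for all $k$. Since $\sigma_0>\max(\sigma_1,\sigma_2)$, we get $\kappa_k=0$ for all large $k$. In every case, $Z$ is normal by Marcinkiewicz's theorem. ∎

#### A1.4 Proof of Theorem 7

(i) Let $\mathcal A$ be the family of complements of the well-specified sets other than $\emptyset$ and $[d]$. We may assume that it is non-empty.

Fix $A\in\mathcal A$. Let $G$ be the CDF of $Z+\sum_{j\in A}g_j(X^j)$, and put $\chi=F^{-1}\circ G$. For almost all values $w$ of $\sum_{j\notin A}g_j(X^j)$, the functions $\chi(\cdot-w)$ differ from each other by constants. The numbers $a$ for which $\chi(\cdot+a)-\chi$ is constant form a closed subgroup of $\mathbb R$. Since the sum is non-lattice, this subgroup is $\mathbb R$, and the continuous function $\chi$ is affine. Thus
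$$
Z+\sum_{j\in A}g_j(X^j)\overset{d}{=}\sigma_AZ+b_A .
$$
It follows that the independent summands have all moments and that $\sigma_A>1$.

Let $J=\bigcup_{A\in\mathcal A}A$ and $n=|J|$. For $j\in J$, let $c_j\neq0$ be the sequence of cumulants of $g_j(X^j)$ of orders $k\ge2$. Then
$$
\sum_{j\in A}c_j=e(\sigma_A),\qquad e(\sigma):=\big((\sigma^k-1)\kappa_k\big)_{k\ge2}.
$$
Infinitely many $\kappa_k$ are non-zero. Comparing growth rates shows that the sequences $e(\sigma)$ for distinct $\sigma>1$ are linearly independent.

Extend the distinct $e(\sigma_A)$ to a basis of the span of the $c_j$. Define a linear functional $L$ by assigning independent fair signs to the basis vectors. Each $L(c_j)$ is non-zero with probability at least $1/2$. For some choice of signs, therefore, $m\ge n/2$ of the numbers $L(c_j)$ are non-zero, while $\sum_{j\in A}L(c_j)\in\{-1,1\}$ for all $A\in\mathcal A$.

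At most $\binom m{\lfloor m/2\rfloor}$ subsets of $m$ non-zero reals have a given sum (Erdős, 1945). Hence
$$
|\mathcal A|\le2\cdot2^{n-m}\binom m{\lfloor m/2\rfloor}\le2^{n+1}\sqrt{\frac2{\pi m}}\le\frac{2^{n+2}}{\sqrt{\pi n}}\le\frac{2^{d+2}}{\sqrt{\pi d}} .
$$

(ii) The extreme value law is self-decomposable (Shanbhag and Sreehari, 1977). So is the logistic law, which is the law of a difference of two independent extreme value variables. Hence $\hat f(2t)/\hat f(t)$ is an infinitely divisible characteristic function (Sato, 1999, Proposition 15.5). The corresponding laws are those of Hougaard (1986), on the log scale, and of Wang and Louis (2003).

Put $m=\lfloor d/2\rfloor$. Let the $X^j$ be independent with characteristic function $\{\hat f(2t)/\hat f(t)\}^{1/m}$, and let $Y=\sum_jX^j+Z$. In both cases, $|\hat f(t)|$ is a positive power of $\pi t/\sinh(\pi t)$, which is strictly decreasing in $|t|$. So the $X^j$ are non-lattice. Whenever $|S|=d-m$, the variable $\frac12(Y-\sum_{j\in S}X^j)$ has CDF $F$ and is independent of $X^S$. ∎

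#### A1.5 Proof of Corollaries 8 and 9

For Corollary 8, note that $Z$ is independent of $(X^S,X^{S_*},E)$. Thus $T=S\cup S_*$ is well specified with shift $U_{S_*}$. Convolution with $F$ is injective, because $\hat f$ has isolated zeros. Hence $Y$ is independent of $E$ given $X^S$ if and only if $U_{S_*}$ is. Theorem 3 completes the proof.

For Corollary 9, let $X^1,X^2,X^3$ be adjacent to $Y$, and fix $R\subseteq\{4,\dots,d\}$. Suppose that $R\cup S$ is linearly well specified for all non-empty $S\subseteq\{1,2,3\}$. By faithfulness, each of the three covariates has a non-zero coefficient in each of these models that includes it. By Lemma 10(ii), each is almost surely non-degenerate given $X^R$ and the other two.

For almost every $x$, the law of $(Y,X^1,X^2,X^3)$ given $X^R=x$ therefore satisfies Assumption 1 and has seven linearly well-specified non-empty sets. This contradicts Theorem 4(ii). So each of the $2^{d-3}$ choices of $R$ contributes a different set that is not linearly well specified. ∎

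### A2 Auxiliary results

**Lemma 10** (Mixing kernels). *Let $S\subseteq T$ be well specified and put $\phi=h_S\circ h_T^{-1}$. Let $D$ be the set of $v\in\mathbb R$ for which some probability measure $K_v$ satisfies*
$$
\int F(t-u)\,K_v(du)=F(\phi(t)-v)\quad\text{for all }t\in\mathbb R. \tag{5}
$$

*(i) The measure $K_v$ is unique, $D$ is closed, and $v\mapsto K_v$ is weakly continuous. Almost surely $U_S\in D$, and $K_{U_S}$ is the law of $U_T$ given $X^S$.*

*(ii) If $Y$ is not independent of $X^T$ given $X^S$, then $\phi$ is not a translation and no $K_v$ is a point mass.*

*Proof.* Uniqueness holds because $\hat f$ has isolated zeros. If $v_n\in D$ and $v_n\to v$, the laws $F*K_{v_n}$ converge weakly. So $(K_{v_n})$ is tight, and each limit point solves (5) for $v$. By the tower property, the conditional law of $U_T$ solves (5) with $v=U_S$. This proves (i).

If some $K_v$ is a point mass, (5) shows that $\phi$ is a translation. If $\phi$ is a translation, all $K_v$ are point masses. Then $U_T$ is a function of $X^S$, which gives the conditional independence. ∎

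In the next two lemmas, Assumption 1 holds and $S_0,\dots,S_3$ are linearly well specified.

**Lemma 11** (Early failures at low risk). *If $(\log f)'$ is bounded on $(-\infty,0]$ and $U_0$ is unbounded above, then $\gamma=0$.*

*Proof.* Rescale $Z$ so that $(\log f)'(z)\uparrow1$ as $z\to-\infty$. Then $F(z+t)/F(z)\to e^t$ as $z\to-\infty$, and $F(z+t)\le e^tF(z)$ for $t\ge0$. Fix $y_0\in\mathcal Y$ and add constants to $h_i$ and $U_i$ so that $h_i(y_0)=0$ for all $i$.

Choose values $v_n\to\infty$ of $U_0$, avoiding the null set on which any of the conditional model identities fails. Put
$$
P_n=\mathbb P(\cdot\mid U_0=v_n),\qquad Q_n=P_n(\cdot\mid Y\le y_0).
$$
Then $Q_n(U_i\in du)=F(-u)P_n(U_i\in du)/F(-v_n)$. Along a subsequence, the $Q_n$-law of $(U_1,U_2,U_3,U_2-v_n)$ converges in the compact space $[-\infty,\infty]^4$ to the law of some $(\xi_1,\xi_2,\xi_3,\eta)$.

*Step 1: mass at infinity.* The function $k_t(u)=F(t-u)/F(-u)$ is continuous on $[-\infty,\infty]$, with $k_t(-\infty)=1$ and $k_t(\infty)=e^t$. For $i=1,2$ and $\phi_i=h_0\circ h_i^{-1}$, identity (5) gives
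$$
\mathbb E\,k_t(\xi_i)=\lim_n\frac{F(\phi_i(t)-v_n)}{F(-v_n)}=e^{\phi_i(t)}.
$$
Letting $t\to-\infty$ shows that $\xi_i>-\infty$ almost surely. Dividing by $e^t$ and letting $t\to\infty$, dominated convergence gives
$$
p_i:=\mathbb P(\xi_i=\infty)=\lim_{t\to\infty}e^{\phi_i(t)-t}.
$$
Moreover $p_1<1$, since otherwise $\phi_1$ would be the identity, contrary to Lemma 10(ii).

*Step 2: $\eta=-\log p_2$ almost surely on $\{\xi_2=\infty\}$.* We may assume that $p_2>0$. Under $P_n$,
$$
(U_2-v_n+\log p_2)+Z_2=\phi_2^{-1}(v_n+Z_0)-v_n+\log p_2 ,
$$
and the right side converges in law to $Z$. The two terms on the left are independent, and $\hat f\neq0$ near the origin. So the characteristic function of the first term tends to $1$ near the origin, and that term tends to zero in $P_n$-probability. For $\varepsilon>0$, it follows that
$$
\liminf_nQ_n\big(|U_2-v_n+\log p_2|\le\varepsilon\big)\ge\lim_n\frac{F(-v_n+\log p_2-\varepsilon)}{F(-v_n)}=p_2e^{-\varepsilon}.
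$$
The portmanteau theorem gives $\mathbb P(\eta=-\log p_2)\ge p_2$. Up to a null set, this event is contained in $\{\xi_2=\infty\}$, which has probability $p_2$. The claim follows.

*Step 3: the law of $\xi_3$ given $\xi_1$.* Let $K$ be the kernel of Lemma 10 for $S_1\subset S_3$. Under every $Q_n$, the law of $U_3$ given $U_1=v$ is $\tilde K_v(du)=F(-u)K_v(du)/F(-v)$. This kernel does not depend on $n$ and is weakly continuous on the closed set $D$. Testing against continuous functions with compact support in the first coordinate shows that, on $\{\xi_1<\infty\}$, the law of $\xi_3$ given $\xi_1$ is $\tilde K_{\xi_1}$. This law is concentrated on $\mathbb R$ and is not a point mass.

*Step 4: conclusion.* Suppose that $\gamma\ne0$. By Skorokhod's representation, we may assume that the convergence is almost sure. By (2),
$$
U_3-\lambda_1U_1-c=\gamma v_n+\lambda_2U_2=(\gamma+\lambda_2)v_n+\lambda_2(U_2-v_n).
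$$
On the event $\{\xi_1<\infty\}$, which has positive probability, the left side has a finite limit. The middle expression then forces $\xi_2=\infty$. By Step 2, the last expression forces $\gamma+\lambda_2=0$ and
$$
\xi_3=\lambda_1\xi_1+c-\lambda_2\log p_2 .
$$
This contradicts Step 3. ∎

**Lemma 12** (A covariance inequality). *Suppose that either $F=F_{\rm minEV}$ and $X^1$ has support $\mathbb R$, or $F=F_{\rm SL}$ and the support of $X^1$ has a finite accumulation point. Then $\gamma\ne0$.*

*Proof.* Suppose that $\gamma=0$, and put $H=h_3-\lambda_1h_1-\lambda_2h_2$. By (2),
$$
H(Y)=Z_3-\lambda_1Z_1-\lambda_2Z_2+c .
$$
Each $Z_i$ is independent of $X^1$, so $\mathbb E[H(Y)\mid X^1]$ equals a constant $c_0$. We first show that $H\equiv c_0$.

Let $q(s)=H(h_0^{-1}(\log s))-c_0$. For almost every value $v$ of $U_0$, the variable $q(e^{v+Z})$ is integrable with mean zero.

If $F=F_{\rm minEV}$, this says that $\int_0^\infty q(s)e^{-rs}ds=0$ for a dense set of $r>0$. Hence $q=0$.

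If $F=F_{\rm SL}$, the integral $\int_0^\infty q(s)(s+r)^{-2}ds$ converges absolutely for one $r>0$, and hence defines an analytic function on $\operatorname{Re}r>0$. Its zeros accumulate in this half-plane, so it vanishes identically. Since $(s+r)^{-2}=\int_0^\infty xe^{-x(s+r)}dx$, two applications of the uniqueness of Laplace transforms give $q=0$.

Thus $\lambda_1Z_1=Z_3-\lambda_2Z_2+c-c_0$. Both $Z_2$ and $Z_3$ are independent of $U_2$. So $Z_1$ is uncorrelated with the bounded variable
$$
B=\arctan(\lambda_2U_2)=\arctan(U_3-\lambda_1U_1-c).
$$

On the other hand, $\mathbb E[Z_1\mid X^{S_3}]=\Gamma(U_3)-U_1$, where $\Gamma(u)=\mathbb E[h_1\circ h_3^{-1}(u+Z)]$ is strictly increasing on the set where it is finite. Since $Z_1$ is independent of $U_1$,
$$
\operatorname{Cov}(Z_1,B)=\mathbb E\big[\operatorname{Cov}\big(\Gamma(U_3),\,\arctan(U_3-\lambda_1U_1-c)\mid U_1\big)\big].
$$
Given $U_1$, both arguments are strictly increasing functions of the non-degenerate variable $U_3$. The covariance is therefore positive, a contradiction. ∎

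**Lemma 13** (Supports in the proportional odds model). *Let $F=F_{\rm SL}$, let Assumption 1 hold, and let $\{1\}$, $\{2\}$ and $\{1,2\}$ be linearly well specified. Then at least one of $X^1,X^2$ is unbounded, and the support of each has a finite accumulation point.*

*Proof.* Write $W_i=U_{\{i\}}$ and $U=U_{\{1,2\}}$. After adding a constant, $U=c_1W_1+c_2W_2$ with $c_1c_2\ne0$. Let $K^i$ and $\phi_i$ be given by Lemma 10 for $\{i\}\subset\{1,2\}$, and put $\psi_i(s)=e^{\phi_i(\log s)}$. Then (5) reads
$$
\int\frac s{s+e^u}\,K^i_v(du)=\frac{\psi_i(s)}{\psi_i(s)+e^v}. \tag{6}
$$
Hence $\psi_i$ extends analytically to $\mathbb C\setminus(-\infty,0]$ and maps the upper half-plane into itself.

We use the following observation. Suppose that two such functions have non-zero real boundary values of the same sign almost everywhere on the negative axis. The difference of their arguments is then a bounded harmonic function on the upper half-plane with boundary values zero almost everywhere, so the two functions are proportional. By Lemma 10(ii), $\psi_i$ is not proportional to $s\mapsto s$. Therefore
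$$
\psi_i\text{ is not negative almost everywhere on }(-\infty,0). \tag{7}
$$

*Step 1: unboundedness.* If $K^i_v$ is concentrated on $[r,\infty)$, then (6) shows that $\psi_i$ is analytic and negative on $(-e^r,0)$. If it is concentrated on $(-\infty,r]$, then $\psi_i$ is analytic and negative on $(-\infty,-e^r)$. By (7),
$$
\sup_v\,\inf\operatorname{supp}K^i_v<\inf_v\,\sup\operatorname{supp}K^i_v .
$$
So there are $l_i<r_i$ such that every $K^i_v$ charges both $(-\infty,l_i)$ and $(r_i,\infty)$. At least one of $l_1<r_2$ and $l_2<r_1$ holds, say the former.

Suppose that $M=\operatorname{ess\,sup}c_1W_1$ is finite. Given $W_2$, the event $\{U>r_2\}$ has positive probability, so $c_2W_2>r_2-M$ almost surely. Given $W_1$, the event $\{U<l_1\}$ has positive probability, so $c_1W_1<M-(r_2-l_1)$ almost surely. This contradicts the definition of $M$.

For the second claim, suppose that one of the two supports, say that of $W_2$, is locally finite.

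*Step 2: both $\psi_i$ are meromorphic.* Some $K_v^1$ has locally finite support, so $\psi_1$ is meromorphic on $\mathbb C\setminus\{0\}$. By (6) and Stieltjes inversion, every $K^1_v$ is purely atomic, and its atoms are exactly the real solutions of $\psi_1(-e^u)=-e^v$. In particular, $\psi_1(-e^U)=-e^{W_1}$ almost surely.

Given $W_2=v$, the variable $U$ therefore solves
$$
\psi_1(-e^u)=-e^{(u-c_2v)/c_1}.
$$
Both sides are meromorphic in $u$, and they are not identical by (7). So $K^2_v$ has locally finite support for almost every value $v$ of $W_2$, and the same description applies to $\psi_2$ and $K^2$.

Put $g_i(u)=\log(-\psi_i(-e^u))$ wherever this is defined. For almost every value $v$ of $W_1$, every solution $u$ of $g_1(u)=v$ is an atom of $K_v^1$. It therefore satisfies the almost sure relations
$$
u=c_1g_1(u)+c_2g_2(u),\qquad g_2(u)\in\operatorname{supp}W_2 . \tag{8}
$$
The same holds with the indices exchanged.

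Because $\psi_i$ preserves the upper half-plane, its poles on the negative axis are simple and its derivative is positive between them. Thus its poles, its zeros and the solutions of $\psi_i=-e^v$ interlace. Since $K^i_v$ has at least two atoms, there is at least one pole and one zero.

*Step 3: common poles or common zeros.* Suppose that $W_1$ is unbounded above, and let $-e^{u_0}$ be a pole of $\psi_1$. For values $v_n\to\infty$ of $W_1$, there are solutions $u_n\to u_0$ of $g_1(u_n)=v_n$ with $-e^{u_n}$ to the right of the pole. They satisfy $g_1(u_n)=-\log|u_n-u_0|+O(1)$.

By (8), $|g_2(u_n)|\to\infty$, so $\psi_2$ has a zero or a pole at $-e^{u_0}$. It is negative just to the right of this point, so the point is a pole. Hence $g_2(u_n)=-\log|u_n-u_0|+O(1)$. Now (8) shows that $c_1+c_2=0$ and that $W_2$ is unbounded above.

By symmetry, if either $W_i$ is unbounded above, then both are, $c_1=-c_2$, and $\psi_1,\psi_2$ have the same poles. The same argument, applied to the left of a zero, shows that if either $W_i$ is unbounded below, then both are, $c_1=-c_2$, and $\psi_1,\psi_2$ have the same zeros.

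*Step 4: contradiction.* By Steps 1 and 3, $c_1=-c_2$, and $\psi_1,\psi_2$ share all their poles or all their zeros.

Suppose that these shared points are finite in number. By interlacing, each $K^i_v$ has finitely many atoms, and (6) gives $g_i(u)=u+O(1)$ as $|u|\to\infty$. Take values $v_n$ of $W_1$ with $|v_n|\to\infty$, and solutions $u_n=v_n+O(1)$ of $g_1(u_n)=v_n$. Then (8) gives $c_1+c_2=1$, which is false.

So there are infinitely many shared points. By interlacing, the atoms of all $K^1_v$ and $K^2_v$ are unbounded in one common direction. Hence $c_1W_1$ and $c_2W_2$ are both unbounded in that direction. As $c_1=-c_2$, one $W_i$ is unbounded above and the other is unbounded below.

By Step 3, $\psi_1$ and $\psi_2$ now have the same poles and the same zeros, and thus the same sign on the negative axis. They are therefore proportional. Then $U=c_1\{g_1(U)-g_2(U)\}$ is constant, contrary to Assumption 1. ∎

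**Lemma 14** (Light tails). *Suppose that (T2) holds and (T1) fails. If $D=\mathbb R$ in Lemma 10, then $\phi$ is affine.*

*Proof.* By (T2) and Grönwall's inequality, $\ell'$ and $\ell''$ are $O(e^{\varepsilon|z|})$ for every $\varepsilon>0$. So $f'$ and $f''$ are bounded. Hence $g_v(t)=\int f(t-u)K_v(du)$ may be differentiated twice under the integral, and $\phi$ is three times differentiable with $\phi'>0$.

Fix $t$. Let $\pi(du)\propto f(t-u)K_v(du)$ be a probability measure, and put $L(u)=\ell'(t-u)$. Then $(\log g_v)'(t)=\mathbb E_\pi L$. Using (T2) and $\mathbb E_\pi|L|\le|\mathbb E_\pi L|+(\operatorname{Var}_\pi L)^{1/2}$, we get
$$
(\log g_v)''(t)=\operatorname{Var}_\pi L+\mathbb E_\pi\ell''(t-u)\ge-\varepsilon\,|(\log g_v)'(t)|-C_\varepsilon-\varepsilon^2/4 .
$$
By (5), $\log g_v=\log\phi'+\ell(\phi-v)$. Put $a_v=\ell'(\phi(t)-v)$. Since $\ell''\le0$, the last inequality implies
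$$
\phi''(t)\,a_v\ge-\varepsilon\phi'(t)\,|a_v|-C,
$$
where $C$ does not depend on $v$. As (T1) fails, $a_v\to\pm\infty$ for $v\to\pm\infty$. Hence $|\phi''(t)|\le\varepsilon\phi'(t)$ for every $\varepsilon>0$. ∎

## References

Aalen, O. O. and Hjort, N. L. (2002). Frailty models that yield proportional hazards. *Statistics & Probability Letters* 58, 335–342.

Barbanti, L. and Hothorn, T. (2024). A transformation perspective on marginal and conditional models. *Biostatistics* 25. arXiv:1910.09219.

Bodik, J. and Chavez-Demoulin, V. (2025). Structural restrictions in local causal discovery: identifying direct causes of a target variable. *Biometrika*. arXiv:2307.16048.

Borriero, M., Lupparelli, M., Marchetti, G. M. and Vinciotti, V. (2026). Causal invariance in graphical models with latent variables. arXiv:2606.13281.

Dandl, S. and Hothorn, T. (2025). Nonparanormal adjusted marginal inference. arXiv:2503.01657.

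Donoghue, W. F. (1965). On the perturbation of spectra. *Communications on Pure and Applied Mathematics* 18, 559–579.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51, 898–902.

Ford, I., Norrie, J. and Ahmadi, S. (1995). Model inconsistency, illustrated by the Cox proportional hazards model. *Statistics in Medicine* 14, 735–746.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71, 431–444.

Hougaard, P. (1986). Survival models for heterogeneous populations derived from stable distributions. *Biometrika* 73, 387–396.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Kook, L., Saengkyongam, S., Lundborg, A. R., Hothorn, T. and Peters, J. (2025). Model-based causal feature selection for general response types. *Journal of the American Statistical Association* 120. arXiv:2309.12833.

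Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. *Journal of the Royal Statistical Society, Series B* 78, 947–1012.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd edition. De Gruyter.

Shanbhag, D. N. and Sreehari, M. (1977). On certain self-decomposable distributions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 38, 217–222.

Speicher, R. and Woroudi, R. (1997). Boolean convolution. In *Free Probability Theory*, Fields Institute Communications 12, 267–279.

Wang, Z. and Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika* 90, 765–775.
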